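# Approximating Metric Minimum Quadratic Assignment for Paths and Cycles with Few Distinct Sizes

Claude

*Autonomous unpublished manuscript*

**Keywords:** Approximation algorithm; quadratic assignment problem; cycle partition; tree partition

## 1 Introduction

An instance of the minimum quadratic assignment problem consists of two $n\times n$ nonnegative symmetric matrices $A=(a_{ij})$ and $B=(b_{ij})$. It asks for a permutation $\pi$ of $V=\{1,\dots,n\}$ that minimizes $\sum_{i<j}a_{\pi(i),\pi(j)}b_{ij}$. We assume that $B$ satisfies the triangle inequality (TI) and that $A$ is the 0/1 matrix of a graph. The task is then to find the lightest copy of this graph in a metric space.

Arkin, Hassin and Sviridenko [2] showed that, with TI, the maximization problem has a constant factor approximation for every $A$. For minimization they singled out the case in which $A$ consists of $p$ disjoint paths, cycles or cliques. The known constant bounds required either a fixed $p$ or equal sizes, and they left general $p$ with unequal sizes open.

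We answer this question for paths and cycles in terms of the number $r$ of *distinct* sizes. **For every fixed $r$ there is a randomized polynomial time constant factor approximation.** The number of components and the sizes are part of the input, and every size is met exactly. If the $i$-th size occurs $m_i$ times, the bound is $O(r^3)$ and the running time is $\prod_i(m_i+1)^2$ times a fixed polynomial.

Some restriction is needed. Achieving any finite bound is NP-hard when $r$ is unrestricted, and W[1]-hard with parameter $r$. We do not obtain a constant bound for cliques of unbounded size, nor a bound independent of $r$. Our constants and exponents are large.

## 2 Special cases and related problems

Minimum quadratic assignment has no constant factor approximation unless P=NP [19], even when $B$ is a line metric [18]. Hassin, Levin and Sviridenko [10] study several graphic cases with TI, including spanning trees of a given shape.

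In *cycle partition* and *path partition*, $A$ is a union of disjoint cycles or paths of given sizes. In *tree partition* each part is charged for its minimum spanning tree. For equal sizes, Goemans and Williamson [7] give a bound of 4 for all three problems. For arbitrary sizes, Guttmann-Beck and Hassin [9] give a constant bound for tree partition in time exponential in $p$. Both cases have bounded $r$, so our theorem covers them, with worse constants. For fixed $r$ and general $p$, dynamic programming on a random tree metric [4] gives $O(\log n)$. We know of no earlier constant bound, even for $r=2$.

The *$k$-MST* problem is tree partition with one part of size $k$ and $n-k$ parts of size 1. Garg [5] gives a 2-approximation, which we use. Finding any prescribed number of disjoint $k$-vertex trees or cycles is also a case of $r=2$.

In the *$L$-cycle cover* problem the permitted lengths are given, but their multiplicities are free. Manthey [13] obtains a bound that depends on the Frobenius number of the lengths. More generally, one may require each component of a forest to belong to a family closed under disjoint unions. Nutov and Vaknin [17] reduce such problems to rooted ones with a logarithmic loss, and Zhao and Xiao [20] do so with a constant loss. The latter is the closest precedent for our Theorem 3. There, however, no single component has a requirement: a total value must be reached, without loss, by components whose locations are unknown.

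In *clustering to minimize the sum of radii*, Gibson et al. [6] recursively apply random partitions and guess the clusters that are cut. This takes quasi-polynomial time. Theorem 2 gives a recursion of this kind that has polynomial size.

## 3 Algorithm

Let $A$ have $m_i$ connected components of size $k_i$, for $i=1,\dots,r$. Put $M=\prod_i(m_i+1)$ and let $N$ be the input length. We allow any components, provided that each comes with a vertex ordering in which at most $w$ edges leave any prefix. Paths have $w=1$ and cycles have $w=2$.

Let $opt$ be the minimum weight of a permutation, and let $apx$ be the weight of the one returned by Algorithm Partition of Figure 1.

**Theorem 1** *Suppose that $B$ satisfies TI. Partition runs in time $M^2N^{O(1)}$, and with probability at least $\frac12$,*
$$apx\le O(wr^3)\,opt .$$
*The hidden constants are absolute. Tree partition has the same guarantee with $w=1$.*

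We scale $B$ to be integral. We also assume that 1 is one of the sizes, adding it with multiplicity 0 if necessary.

For an edge set $F$, let $b(F)$ be its length and let $F[U]$ be the set of its edges with both ends in $U$. The *classes* of $F$ are its connected components, including isolated vertices. Define
$$P(s)=\{y\in\mathbb Z_{\ge0}^r: k\cdot y=s\},\qquad \Sigma(F)=\sum_{K\text{ a class of }F}P(|K|),$$
where the sum is a Minkowski sum. Thus $\Sigma(F)$ lists the multiplicities obtainable by cutting the classes into parts of the given sizes. It can only grow when edges are added. We call $F$ *feasible for* $x$ if $x\in\Sigma(F)$. These definitions also apply with a subset $U$ in place of $V$.

**Lemma 1** *Some forest of length at most $opt$ is feasible for $m$. Conversely, an edge set $F$ with a representation of $m$ in $\Sigma(F)$ yields a permutation of weight at most $2w\,b(F)$.*

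**Proof:** For the first claim take a spanning forest of an optimal copy of $A$. For the second, double a spanning tree of each class and shortcut it to a Hamiltonian path of the class. Cut these paths into segments of the required sizes, and place a component of $A$ on each segment in its given order. By TI, an edge of $A$ costs at most the length of the subpath that it spans. Each path edge is spanned at most $w$ times. ∎

The algorithm has two ingredients. The first is a *system of regions*. A region is a subset of $V$ labeled with a level, and $V$ is the only region of level 0. A region of level $h$ has a list of *splits*, each a partition of it into regions of level $h+1$. A partition of $V$ is *derivable* if it arises from $\{V\}$ by repeatedly applying splits.

**Theorem 2** *Given $B$ satisfying TI, a randomized polynomial time algorithm constructs a system of regions with the following property. For every fixed edge set $F$, with probability at least $\frac34$, some derivable partition has no edge of $F$ between different parts and satisfies $\operatorname{diam}(U)\le16\,b(F[U])$ for every part $U$.*

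For the second ingredient, let $\theta\in\mathbb Z^r$ and put $val(F)=\max\{\theta\cdot y:y\in\Sigma(F)\}$. This value is a sum over the classes, is monotone in $F$, and is computed by the knapsack recursion.

**Theorem 3** *Given $B$ satisfying TI, $\theta\in\mathbb Z^r$, an integer $L\ge1$ and $\delta>0$, a randomized algorithm returns an edge set $G$ with $b(G)=O(r^2L)$ such that, with probability at least $1-\delta$,*
$$val(G)\ge\max\{val(F):b(F)\le L\}.$$
*Its running time is polynomial in the input length and $\log(1/\delta)$.*

Theorems 2 and 3 are proved in Sections 4 and 5. Theorem 3 solves our problem up to an additive term proportional to the diameter, and Theorem 2 pays for that term.

**Lemma 2** *Let $U\subseteq V$ and $x\in P(|U|)$. A randomized polynomial time procedure $\mathrm{Solve}(U,x)$ returns an edge set on $U$ that is feasible for $x$. If a forest $F$ on $U$ is feasible for $x$, and $b(F)>0$ or $\operatorname{diam}(U)=0$, then with probability at least $1-\frac1{4n}$ the returned length is at most $O(r^3)\,b(F)+r\operatorname{diam}(U)$.*

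**Proof:** We return the shortest of several candidates. One is a spanning tree of $U$, which is always feasible and settles the case of zero diameter. The others are computed for the powers of two $L\le2n\operatorname{diam}(U)$. Consider the one with $b(F)\le L<2b(F)$.

For any rational $\theta$, Theorem 3 gives an edge set $G$ of length $O(r^2L)$ and a vector $y\in\Sigma(G)$ with $\theta\cdot y\ge\theta\cdot x$. If a call fails to do so, we abandon this $L$. The point $\theta$ violates the inequality $\theta\cdot(x-y)\ge1$, whose coefficients are integers of absolute value at most $n$.

Use this as a separation oracle for the ellipsoid method [8]. After polynomially many calls, the generated inequalities have no common solution. Hence $x$ lies in the convex hull of the generated vectors. They lie in a hyperplane, so $r$ of them suffice, say $y^1,\dots,y^r$. Let $G'$ be the union of their edge sets. Then $b(G')=O(r^3L)$. We choose $\delta$ so that all calls succeed with the required probability.

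Write $y^j=\sum_Ky^j_K$, where $K$ runs over the classes of $G'$ and $y^j_K\in P(|K|)$. The system
$$\sum_{j,K}z_{jK}\,y^j_K=x,\qquad \sum_jz_{jK}=1\ \text{ for all }K,\qquad z\ge0$$
is feasible. In a basic solution at most $r$ classes have fractional variables, as in the Shapley–Folkman lemma. Join these classes by fewer than $r$ edges. Their total contribution to $x$ is nonnegative. It is also integral, since the contributions of all other classes are. It therefore belongs to $P(s)$, where $s$ is the size of the joined class. The resulting edge set is feasible for $x$. ∎

```
Partition
input
  1. A graph A with m_i ordered components of size k_i, i = 1,...,r.
  2. A matrix B satisfying the triangle inequality.
returns
  A permutation of V.
begin
  Construct the system of regions of Theorem 2.
  for every region U, in decreasing order of level
    for every x in P(|U|) with x <= m
      F(U,x) := Solve(U,x).
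      for every split U_1,...,U_q of U
        Find a shortest union of entries F(U_1,x_1),...,F(U_q,x_q)
          with x_1 + ... + x_q = x, if there is one.
        if it is shorter than F(U,x) then store it as F(U,x).
      end for
    end for
  end for
  return the permutation obtained from F(V,m) by Lemma 1.
end Partition
```
*Figure 1: Algorithm Partition*

**Proof of Theorem 1:** Each entry $F(U,x)$ is feasible for $x$, and we store a representation of $x$ with it. The best unions for a split are found by adding its parts one at a time, with at most $M^2$ comparisons per part. This gives the running time.

Let $F^*$ be the forest of Lemma 1, and fix a representation of $m$ in $\Sigma(F^*)$. With probability at least $\frac34$, Theorem 2 provides a derivable partition for $F^*$. Each part $U$ is a union of classes of $F^*$. It inherits a vector $x_U$ for which $F^*[U]$ is feasible, and these vectors sum to $m$.

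There are at most $n$ parts. With conditional probability at least $\frac34$, every call $\mathrm{Solve}(U,x_U)$ returns length at most $(O(r^3)+16r)\,b(F^*[U])$. Induction along the derivation gives $b(F(V,m))=O(r^3)\,opt$, and Lemma 1 completes the proof. That lemma holds for tree partition as well, with paths serving as the trees. ∎

In the next two sections random reals are only compared with polynomially many thresholds. Polynomial precision therefore changes the probabilities by exponentially small amounts.

## 4 Regions

We carve balls with truncated exponential radii, as in [3], at rates that depend on local growth, as in [1]. The telescoping of growth ratios comes from [4, 14]. The additional idea is to resample radii in stages, so that a place of small growth sees only a few different partitions.

### 4.1 One level

Let $D(v,\rho)$ be the closed ball of radius $\rho$ around $v$. Fix $\rho>0$ and put
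$$g(v)=\frac{|D(v,7\rho)|}{|D(v,\rho/2)|},\qquad \Gamma_j=16^{2^j}\quad(j\ge0).$$
The *stage* of $v$ is the least $j$ with $g(v)\le\Gamma_j$. For this $j$ we have $\Gamma_j\le16g(v)^2$. There are at most $q=O(\log\log N)$ stages.

Scan $V$ in nondecreasing order of $g$. Make a vertex a *center* if its distance from every earlier center exceeds $\rho$. Every vertex is then within $\rho$ of a center of the same or an earlier stage.

For the centers $v$ within $3\rho$ of a vertex $x$, the balls $D(v,\rho/2)$ are disjoint subsets of $D(x,3.5\rho)$, and $D(x,3.5\rho)\subseteq D(v,7\rho)$. Hence $\sum_v1/g(v)\le1$ over these centers, and
$$\text{at most }\Gamma_j\text{ centers of stage at most }j\text{ lie within }3\rho\text{ of }x.\tag{1}$$

A center of stage $j$ receives an independent radius $\rho(1+\xi)$, where $\xi\in[0,1]$ has density $ae^{-a\xi}/(1-e^{-a})$ and $a=4\ln\Gamma_j$. Since $\Gamma_j\ge16$,
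$$a/(1-e^{-a})\le\Gamma_j.\tag{2}$$
In their order, the centers capture all uncaptured vertices within their radii. This partitions $V$ into sets of diameter at most $4\rho$. A center *cuts* an edge if both ends were uncaptured and it captures exactly one.

**Lemma 3** *Let $b(F)\le\rho/2$, and fix the radii of the stages before $j$. With probability at least $\frac12\Gamma_j^{-2}$, no center of stage $j$ cuts an edge of $F$.*

**Proof:** Scale so that $\rho=1$, and write $\Gamma=\Gamma_j$. For a center $v$ of stage $j$, let $\varepsilon_v$ be the total length of the edges of $F$ with an end within distance 2 of $v$. Both ends of such an edge are within distance 3 of $v$, so (1) gives $\sum_v\varepsilon_v\le\Gamma/2$.

Condition on the radii before $v$. Each edge of $F$ with both ends uncaptured is cut for $\xi$ in an interval no longer than the edge. Let $I\subseteq[0,1]$ be the union of these intervals, so that $|I|\le\varepsilon_v\le\frac12$. Let $Z_v$ be the total length of the edges of $F$ both of whose ends are captured by $v$. If $\xi\notin I$ then $Z_v\ge|I\cap[0,\xi]|$. Substituting $u=\xi-|I\cap[0,\xi]|$ and using (2),
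$$E\big[\mathbf 1_{\xi\notin I}\,e^{aZ_v}\big]\ \ge\ \frac{1-e^{-a(1-|I|)}}{1-e^{-a}}\ \ge\ 1-\frac{a|I|e^{-a/2}}{1-e^{-a}}\ \ge\ 1-\frac{\varepsilon_v}{\Gamma}.$$
Applying this to the successive centers gives
$$E\big[\mathbf 1_{\text{no cut}}\,e^{a\sum_vZ_v}\big]\ge\prod_v(1-\varepsilon_v/\Gamma)\ge\tfrac12 .$$
Finally, $e^{a\sum_vZ_v}\le e^{a/2}=\Gamma^2$. ∎

### 4.2 Proof of Theorem 2

Let $\rho_h=2^{-h}\max\{1,\operatorname{diam}(V)\}$, and let $h^*$ be the first index with $4\rho_{h^*}<1$. Put $\lambda=\lceil\ln(10nh^*q)\rceil$ and $\kappa=(2\lambda)^q$. Then $\log\kappa=O((\log\log N)^2)$.

For each $h=1,\dots,h^*$ use the construction above with $\rho=\rho_h$. For each stage $j$ draw $2\lambda\Gamma_j^2$ independent *samples*, each consisting of radii for all centers of that stage. Let $\mathcal P_h$ be the family of partitions obtained by choosing one sample for every stage. Since $\prod_{i\le j}\Gamma_i\le\Gamma_j^2$,
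$$\text{the stages up to }j\text{ allow at most }\kappa\Gamma_j^4\text{ choices.}\tag{3}$$
In particular $|\mathcal P_h|=N^{O(1)}$. The splits of a region of level $h-1$ are the restrictions to it of the partitions in $\mathcal P_h$. Their nonempty parts are the regions of level $h$, with equal sets identified. These regions have diameter at most $4\rho_h$.

*Existence of the partition.* Starting with $V$, consider a region $U$ of level $h$ that no edge of $F$ leaves. Stop if $h=h^*$, since then $\operatorname{diam}(U)=0$. Also stop if $b(F[U])>\rho_h/4$, since then $\operatorname{diam}(U)\le16\,b(F[U])$.

Otherwise $b(F[U])\le\rho_{h+1}/2$. Choose, stage by stage, a sample of level $h+1$ that cuts no edge of $F[U]$, and apply the resulting split. The set $U$ depends only on earlier levels. By Lemma 3, each choice is impossible with probability at most $e^{-\lambda}$. There are at most $nh^*q$ choices, so all are possible with probability at least $0.9$.

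*Number of regions.* Fix a vertex $x$ and a level $h$, and let $D=D(x,4\rho_h)$. A *trace* of level $i$ is the intersection of $D$ with the part containing $x$ in a partition of $\mathcal P_i$. Let $n_i$ be the number of distinct traces. A region of level $h$ containing $x$ is an intersection of traces of levels $1,\dots,h$. There are thus at most $\prod_{i\le h}n_i$ such regions, and the factors are independent.

For the last four levels use $n_i\le|\mathcal P_i|$. For $i\le h-4$, every vertex of $D$ has growth at level $i$ at most
$$\gamma_i=|D(x,8\rho_i)|\,/\,|D(x,\rho_i/4)|.$$
Let $j$ be the largest stage at level $i$ of a vertex of $D$, so that $\Gamma_j\le16\gamma_i^2$. All of $D$ is captured by the end of stage $j$. The trace therefore depends only on the choices counted in (3).

For a fixed choice, the trace equals $D$ unless the ball of a center of stage at most $j$ contains a nonempty proper subset of $D$. By (1), at most $\Gamma_j$ centers are close enough. For each of them the radius must fall in an interval of length $8\rho_h$, which by (2) has probability at most $8\Gamma_j2^{i-h}$. Consequently
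$$E[n_i]\le1+8\kappa\Gamma_j^6\,2^{i-h}\le\gamma_i^{12}\big(1+2^{27}\kappa\,2^{i-h}\big).$$
The ratios $\gamma_i$ telescope, giving $\prod_i\gamma_i\le n^5$. Moreover,
$$\prod_{u\ge0}(1+2^{27}\kappa2^{-u})=2^{O(\log^2\kappa)}=N^{O(1)}.$$
Summing over $x$ and $h$ gives a polynomial bound on the expected number of regions. If the construction exceeds ten times this bound, we stop and return the trivial system. The total failure probability is at most $0.2$. ∎

## 5 Forests of maximum value

We grow moats as in [7], but start them only where a valuable tree has been seen. Inside a moat we buy a tree with probability inversely proportional to its length, a device familiar from [15]. At the end we combine the runs for two neighboring multipliers, as is done for $k$-MST [5].

### 5.1 Rooted trees

Fix a multiplier $\mu>0$ and put $\beta=2r$. Let $G$ be the set of edges bought so far. It always contains all edges of length zero. Define
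$$gain(J)=\mu\,\big(val(G\cup J)-val(G)\big).$$
We say that $J$ is *attached to* $v$ if all its edges lie in the class of $v$ in $G\cup J$.

**Lemma 4** *Let $S$ be a union of classes of $G$, let $v\in S$ and let $\ell>0$. In polynomial time we can find an edge set $\mathrm{Tree}(S,v,\ell)$ on $S$, attached to $v$ and of length at most $\beta\ell$, whose gain is at least that of every edge set $J^*$ on $S$ attached to $v$ with $b(J^*)\le\ell$.*

**Proof:** We use the rooted quota problem. Given polynomially bounded nonnegative integer vertex weights, it asks for a shortest tree that contains a given root and has at least a given total weight. It reduces to $k$-MST by adding pendant edges of length zero [12], so it has a 2-approximation [5].

For each class $K\subseteq S$ choose $y_K\in P(|K|)$ maximizing $\theta\cdot y_K$, and contract $K$. For each $i$, use the weights $(y_K)_i$ and the class of $v$ as the root. Try all quotas, and keep the heaviest returned tree of length at most $2\ell$. Let $J$ be the union of these $r$ trees.

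Let $y$ and $y^*$ be the sums of the vectors $y_K$ over the classes connected to $v$ by $J$ and by $J^*$, respectively. Then $y\ge y^*$. If $z$ is an optimal vector for the class formed by $J^*$, then $z+y-y^*$ is a valid vector for the class formed by $J$. Hence $gain(J)\ge\mu\,\theta\cdot(z-y^*)=gain(J^*)$. ∎

### 5.2 Growing moats

We maintain a set $R$ of *roots* and a partition of $V$ into *moats*. A forest $T$ consists of one spanning tree for each moat. Initially the moats are the classes of the edges of length zero. A moat is *active* if it contains a root.

As time passes, an edge between two moats accumulates *load*, at a rate equal to the number of active moats among the two. When its load reaches its length, it enters $T$ and the moats merge. The *slack* of an edge between moats is its length minus its load. Edges inside moats have slack 0. *Residual distance* is the shortest path distance with respect to slack.

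We use two elementary facts.

* **(a)** Suppose that an edge set has total slack $\sigma$, is connected when the moats are contracted, and meets a moat that stays active. After time $\sigma$ it lies inside that moat. Indeed, until then one of its edges leaves the moat and loses slack at rate at least 1.
* **(b)** A root at residual distance more than $2\sigma$ from all other roots remains the only root of its moat for time $\sigma$, provided that no roots are added. Indeed, each vertex becomes active at the time equal to its residual distance from $R$. So two active moats that meet at time $\sigma'$ contain roots whose residual distance was at most $2\sigma'$.

Let $t^*$ be the least power of 16 with $t^*\ge L$, and let $\ell^*=1024t^*$. The *candidates* for $S$ and $v$ are the empty set and the sets $\mathrm{Tree}(S,v,\ell)$ for $\ell=1,2,4,\dots,\ell^*$. Figure 2 gives the procedure. An iteration over $t$ is a *phase*, and an iteration over $s$ is a *round*. Edges are bought only inside moats, so each class of $G$ lies in one moat.

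```
Grow(μ)
begin
  G := the edges of length zero;  R := ∅.
  for t = 1, 16, 256, ..., t*
    for v in V
      S_v := the vertices at residual distance at most t from v.
      J_v := Tree(S_v, v, t).
      if gain(J_v) >= βt and v is at residual distance > 4t
        from every root, then add v to R.
    end for
    for s = t, 4t
      Draw σ uniformly from [s,2s] and grow the moats for time σ.
      for every active moat S, Visit(S,s).
      Grow the moats for time 2s - σ.
    end for
    Delete from R the roots kept by the quiet visits of round 4t.
  end for
end Grow

Visit(S,s)
begin
  1. Keep one root v of S. For every other root of S, buy its
       T-path to v and delete that root from R.
     while the T-path from v to some vertex of S has length > 12s
       outside G, buy this path.
     if s = t and v became a root in this phase, then call the
       visit fresh and buy J_v.
  2. J := a candidate for S and v that maximizes gain(J) - b(J).
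     while b(J) < βs and, with G ∪ J in place of G, some
       candidate J' has gain(J') > b(J'), set J := J ∪ J'.
  3. if b(J) < βs, then call the visit quiet and buy J.
     else buy J with probability βs/b(J), or with probability 1
       if s = 4t*.
end Visit
```
*Figure 2: Procedure Grow*

By (a) and (b), a new root $v$ is the only root of its moat in round $t$, and this moat contains $S_v$ when it is visited. Every iteration of a while loop merges classes of $G$ or of $G\cup J$, so the running time is polynomial.

Let $J^*$ be an edge set on $S$, attached to $v$, with $b(J^*)\le\ell^*$. Round its length up to a power of two; if its length is zero, it has no gain. Lemma 4 shows that after Step 2
$$gain(J)-b(J)\ge gain(J^*)-2\beta\,b(J^*).\tag{4}$$
Likewise, after a quiet visit, every such $J^*$ for the new $G$ satisfies
$$gain(J^*)\le2\beta\,b(J^*).\tag{5}$$
In every visit, $b(J)\le\beta(s+\ell^*)$.

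The *work* of a visit is $s$. Let $W$ be the total work of the run. The *$\omega$-prefix* is the shortest initial sequence of visits of work at least $\omega$, or the whole run if $W<\omega$. Let $G(\omega)$ be the set $G$ at its end.

**Lemma 5** $E[b(G(\omega))]=O(\beta(\omega+L))$.

**Proof:** The work $W'$ of the prefix is at most $\omega+4t^*$. In each visit the sets $J_v$ and $J$ cost $O(\beta s)$ in conditional expectation. This includes the last round, where $\ell^*=256s$. It remains to bound the union $Q$ of the $T$-paths bought in the prefix.

The length of an edge of $T$ equals its load. So $b(Q)$ is the integral, over time $\tau$, of the sum of the $Q$-degrees of the active moats. Let $a(\tau)$ be the number of active moats of positive degree, and let $p(\tau)$ be the number of paths of the prefix bought after time $\tau$. With the current moats contracted, $Q$ is a forest with at most $2p(\tau)$ leaves. In a forest, the sum of $\deg-2$ over any set of nodes is at most the number of leaves. The integrand is therefore at most $2a(\tau)+2p(\tau)$.

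A moat counted by $a(\tau)$ contains a root kept in the preceding round, or the root of a fresh visit of the current round that belongs to the prefix. Round $s$ lasts for time $2s$, so $\int a\le8W'+2W'$.

A path of round $s$ is bought before time $3s$. Over the paths that join roots, the values $s$ sum to at most $4W'$, since each such path deletes a root kept in the preceding round. Over the other paths they sum to at most $b(Q)/12$. Hence
$$b(Q)\le20W'+6\big(4W'+b(Q)/12\big),$$
and $b(Q)\le88W'$. ∎

The next lemma says that a prefix with much work is likely to add value to *any* fixed short edge set. Put $C=1600\beta$.

**Lemma 6** *For every fixed edge set $F$ there are random variables $X_F(\omega)\ge0$, nondecreasing in $\omega$, such that:*

1. $\mu\,val(G(\omega)\cup F)\ge\mu\,val(F)-C\,b(F)+X_F(\omega)$.
2. *If $b(F)\le L$, then $\mu\,val(G(\infty))\ge\mu\,val(F)-C\,b(F)+X_F(\infty)$.*
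3. *For all $x,\omega>0$,*
$$\Pr[\,W\ge\omega\text{ and }X_F(\omega)<x\,]=O\!\left(\frac{x/\beta+L+b(F)}{\omega}\right).$$

**Proof:** For the analysis we maintain a set $H\subseteq F$, initially the edges of $F$ of positive length, and the potential
$$\Phi=\mu\,val(G\cup H)-C\,b(H).$$
Initially $\Phi\ge\mu\,val(F)-C\,b(F)$, and buying edges never decreases $\Phi$.

A *piece* is the set of edges of $H$ in one class of $G\cup H$, when this set is nonempty. The gains of the pieces sum to $gain(H)$. A visit to $S$ is *clean* if no edge of $H$ leaves $S$ and $b(H[S])\le t^*$. We remove whole pieces from $H$ by two rules.

* Just before each phase, remove every piece $K$ with $gain(K)\le C\,b(K)$. This does not decrease $\Phi$.
* When a clean visit buys $J$, remove $H[S]$.

Call a piece $K$ *anchored* at a root $v$ if the moat of $v$ contains a path from $v$ to a vertex of $K$ whose length outside $G$ is at most $768\,b(K)$.

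*Invariant.* Throughout phase $t$, until its final deletion of roots, every piece is anchored or has length greater than $t/16$.

This holds at the start of the first phase by integrality. It is preserved when edges are bought, when pieces or moats merge, and when roots are joined in Step 1. Since $12s\le48t=768\cdot t/16$, it implies that
$$\text{after Step 1 of a visit, every piece inside }S\text{ is anchored at }v.\tag{6}$$

Consider a piece $K$ with $b(K)\le t$ at the start of the phase. If it is not anchored, then $gain(K)>Ct/16\ge\beta t$. For a vertex $v$ of $K$, the piece lies in $S_v$ and is attached to $v$, so $gain(J_v)\ge\beta t$. Thus, anchored or not, $K$ is within residual distance $4t$ of a root once the new roots are chosen.

The visits of round $4t$ take place at least $6t$ time units into the phase. By (a), $K$ then lies inside an active moat. Later pieces are unions of earlier ones, linked by classes of $G$. Therefore
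$$\text{during the visits of round }4t,\text{ each piece of length at most }t\text{ lies inside an active moat.}\tag{7}$$

Now take a piece $K$ of length at most $t$ after these visits. By (6) and (7), it is anchored at the root kept by the visit to its moat. If that visit was not quiet, the root survives the phase. If it was quiet, apply (5) to $K$ together with the part of its anchoring path outside $G$. This gives $gain(K)\le2\beta\cdot769\,b(K)\le C\,b(K)$, so $K$ is removed. The invariant thus holds for phase $16t$.

*Clean visits.* In a clean visit, the pieces of $H[S]$ and their anchoring paths give a set $J^*$ attached to $v$, with $b(J^*)\le769\,b(H[S])\le\ell^*$. By (4) and monotonicity,
$$gain(J)\ge b(J)+gain(H[S])-1538\beta\,b(H[S]).$$
No edge of $G\cup H$ leaves $S$, so the value is additive over $S$ and its complement. Buying $J$ and removing $H[S]$ therefore increases $\Phi$ by at least
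$$b(J)+62\beta\,b(H[S]).\tag{8}$$

A clean visit that is fresh and quiet increases $\Phi$ by at least $\beta s=\beta t$. If $H[S]$ is empty, this follows from $gain(J_v)\ge\beta t$ at the start of the phase, since nothing was bought in $S$ between then and the visit. Otherwise, $S$ contains a piece that was present at the start of the phase. That piece was not anchored then, since $S$ contains no older root. So $b(H[S])>t/16$, and (8) gives the claim.

Give reward $\beta s$ to each clean visit that is fresh and quiet. Give reward $b(J)$ to each clean visit that is not quiet and buys $J$. Let $X_F(\omega)$ be the total reward in the $\omega$-prefix. Every reward is covered by an increase of $\Phi$, which proves part 1.

If $b(F)\le L$, then (7) applies to every piece in the last round. All visits of that round are clean and buy their sets, so $H$ ends empty. This proves part 2.

*Work.* Call a visit *paying* if it is fresh or is not quiet. A visit that is not fresh has a predecessor, namely the visit of the preceding round that kept the same root. Distinct visits have distinct predecessors. A predecessor in the second round of a phase is not quiet, as its root survived. Hence every visit is paying, or is the first or second successor of a paying visit. In any prefix, the paying visits account for at least $1/(1+4+16)=1/21$ of the work.

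The expected work of the visits that are not clean is at most $7b(F)$. To see this, note that the growth of the moats during a round does not depend on $\sigma$ or on the purchases of that round. Conditionally on the start of the round, the expected work of its visits to moats left by an edge of $F$ is
$$\int_s^{2s}\#\{\text{active moats left by an edge of }F\text{ at time }\sigma\}\,d\sigma .$$
This is at most the load added to $F$ in the round, and the total load on $F$ is at most $b(F)$. In addition, each round has at most $b(F)/t^*$ visits with $b(H[S])>t^*$, and the values $s$ of all rounds sum to less than $6t^*$.

Let $W_x$ be the work of the clean paying visits that begin while the accumulated reward is below $x$. Each has conditional expected reward at least $\beta s$, and no reward exceeds $1028\beta t^*$. Therefore $\beta E[W_x]\le x+1028\beta t^*$.

In the event of part 3, $W_x$ and the work of the visits that are not clean sum to at least $\omega/21$. By Markov's inequality its probability is at most $21(x/\beta+1028t^*+7b(F))/\omega$. Since $t^*<16L$, this proves part 3. ∎

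### 5.3 Proof of Theorem 3

Let $F^*$ maximize $val$ subject to $b(F^*)\le L$. By Lemmas 5 and 6 we can fix the following numbers, in this order and independently of $\mu$:

* $\omega_1=O(L)$, such that $\Pr[W\ge\omega_1,\ X_{F^*}(\omega_1)<CL]\le0.1$;
* $L_1=O(\beta L)$, such that $\Pr[b(G(\omega_1))>L_1]\le0.1$;
* $\omega_2=O(\beta L)$, such that $\Pr[W\ge\omega_2,\ X_F(\omega_2)<C(L_1+2L)]\le0.1$ for every fixed $F$ with $b(F)\le L_1$;
* $L_2=O(\beta^2L)$, such that $\Pr[b(G(\omega_2))>L_2]\le0.1$.

Let $\mu$ range over the powers of two from just below $1/(2n\|\theta\|_\infty+1)$ to just above $CL$. For each $\mu$, let $F$ be the final edge set of a run of $\mathrm{Grow}(\mu)$. Let $G$ be the set $G(\omega_2)$ of an independent run of $\mathrm{Grow}(2\mu)$. Among the empty set and all the sets $F$ and $F\cup G$ of length at most $L_1+L_2$, return one of maximum value.

Call $\mu$ *light* if $\Pr[W<\omega_1]\ge\frac12$ in $\mathrm{Grow}(\mu)$. For a light $\mu$ we have $b(F)\le L_1$ with probability at least $0.4$. By part 2 of Lemma 6, we always have
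$$val(F)\ge val(F^*)-CL/\mu.\tag{9}$$
If the largest $\mu$ is light, then (9) and integrality give $val(F)\ge val(F^*)$, and we succeed with probability at least $0.4$.

The smallest $\mu$ is light, because all gains are below 1 and no root is ever created. In the remaining case, therefore, some $\mu$ is light while $2\mu$ is not. Condition on a set $F$ for this $\mu$ with $b(F)\le L_1$. With probability at least $0.5-0.3$, the run for $2\mu$ has all three of the following properties:

* $X_{F^*}(\omega_1)\ge CL$;
* $b(G)\le L_2$;
* $W<\omega_2$ or $X_F(\omega_2)\ge C(L_1+2L)$.

If $W<\omega_2$, then $G$ is the final set of its run, and part 2 of Lemma 6 gives $val(G)\ge val(F^*)$. Otherwise part 1 and (9) give
$$2\mu\,val(F\cup G)\ge2\mu\,val(F)+2CL\ge2\mu\,val(F^*).$$
In both cases $F\cup G$ has value at least $val(F^*)$ and length at most $L_1+L_2=O(r^2L)$. We succeed with probability at least $0.08$, and $O(\log(1/\delta))$ repetitions prove the theorem. ∎

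## 6 Many distinct sizes

We conclude by showing that the exponent in the running time should be expected to depend on $r$. That such problems encode number partitioning is an old observation [18].

**Theorem 4** *Let $A$ be a union of disjoint paths, or of disjoint cycles, with $r$ distinct sizes, and let $B$ be a 0/1 matrix satisfying TI. Deciding whether $opt=0$ is NP-hard, and is W[1]-hard with parameter $r$. The same therefore holds for approximation within any finite factor.*

**Proof:** Bin packing with $d$ bins of capacity $c$ and all numbers in unary is NP-hard, and is W[1]-hard with parameter $d$ [11]. We may assume that the item sizes $z_u$ are at most $c$ and, after adding unit items, that they sum to $dc$. If there are $q$ items, add $(d-1)q$ items of size zero. The question is now whether the items can be divided into $d$ sets, each with $q$ items and sum $c$.

Put $Y=d^3qc+1$ and $e_j=Y+jY^2+j^2Y^3$. For each item $u$ create a cluster of $3Y^4+z_u$ vertices. Distances are 0 inside clusters and 1 between them. For each index $j=1,\dots,d$, the graph $A$ has:

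* $q$ *large* components of size $3Y^4-ce_j$;
* $c$ *small* components of size $e_j+1$;
* $(q-1)c$ small components of size $e_j$.

The total sizes agree, the construction is polynomial, and $r\le3d$.

Given a division of the items, consider an item $u$ in the $j$-th set. Fill its cluster with one large component of index $j$, $z_u$ components of size $e_j+1$, and $c-z_u$ components of size $e_j$. This has weight zero.

Conversely, in a solution of weight zero every component lies in one cluster. Large components have more than $2Y^4$ vertices and are as numerous as the clusters, so each cluster contains exactly one. Suppose that cluster $u$ contains one of index $j$. Its small components, of indices $j_1,j_2,\dots$, then have total size $z_u+ce_j$.

No carries occur when these sizes are added in base $Y$. Comparing digits, there are exactly $c$ small components, $z_u$ of them have the extra vertex, and
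$$\sum_ij_i=cj,\qquad\sum_ij_i^2=cj^2.$$
Hence $\sum_i(j_i-j)^2=0$, and all of them have index $j$. Grouping the items by the index of their large component gives $d$ sets, each with $q$ items and sum $c$. ∎

Theorem 4 has no analogue for maximization with TI, where the constant bounds of [2, 16] hold for every $A$.
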